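# Exact minimax risk for a regression sampled at random times and driven by standard Brownian motion, with shuffled responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the regression $Y_i=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}}$ at $[\alpha N]$ jittered or renewal times. Roa, Torres and Tudor proved that the least squares estimator converges at rate $N$, with asymptotic variance $3/\alpha^3$. For $a\neq0$, we determine how far this can be improved by estimators that know the times but not which response belongs to which time. For jitter with a bounded density, $3/\alpha^3$ is exactly the local asymptotic minimax risk. For exponential renewal times, the rate $N$ is again optimal, but the exact constant is strictly smaller, and it is equivalent to $3/(2\alpha^3\log|a|)$ as $|a|\to\infty$. Both lower bounds persist when the responses are shuffled only within batches of at least $N^\theta$ consecutive times, $\theta>1/2$. The first one fails for batches of size $o(\sqrt N)$.

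**AMS Classification Numbers:** 62J05; 62F12; 62B15; 60G55.

## 1 Introduction

When clock readings and measured values are stored or transmitted separately, the correspondence between them can be lost. Inference from such data goes back to the broken samples of [6], for which detection problems are studied in [3], [11] and [9]. In linear regression, [16] considers recovery of the permutation, [1] estimates the slope by matching moments, and [5] treats block permutations with correlated errors. The closest work to ours is [7], which gives minimax rates for a monotone regression function under vanishing noise. General bounds for shuffled independent variables appear in [10], but they deteriorate when the laws are nearly singular, as they are here. To our knowledge, neither a limit experiment nor an exact minimax constant has been obtained for a shuffled regression with vanishing noise of unequal variances.

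We obtain both for the model

$$Y_i=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad i=1,\dots,n=[\alpha N],\tag{1}$$

where $W$ is a standard Brownian motion, independent of the times. For jittered and exponential renewal times, Roa, Torres and Tudor [18] showed that the least squares estimator (LSE) $\hat a_N=\sum\tau_iY_i/\sum\tau_i^2$ satisfies $N(\hat a_N-a)\to N(0,3/\alpha^3)$ in law. Consistency under long memory noise is proved in [2].

With the complete record the LSE is not the best estimator, since the errors have known unequal variances and can be reweighted in the classical way. We ask how much improvement is possible without the pairing of times and responses. Let $a\neq0$, and let $\beta$, assumed finite, be the density at zero of the rescaled gap $N(\tau_i-\tau_{i-1})$.

- If $\beta=0$, as for every bounded jitter density, the shuffled model is locally asymptotically normal. The variance $3/\alpha^3$ of [18] can be attained without the pairing, and it cannot be improved.
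- If $\beta>0$, as for exponential gaps, the rate $N$ cannot be improved, but the exact constant $R(a)$ is below $3/\alpha^3$. An estimator computed from shuffled data then beats the LSE computed from correctly paired data, by a factor equivalent to $2\beta\log|a|$ for large $|a|$.

The likelihood is a permanent, and a typical response can be confused with about $\sqrt N$ others. Our main tool is an inequality for the Fisher information that survives shuffling (Lemma 1). Applied at every scale of the gaps, it shows that only two things matter in the limit: the statistic behind the LSE, and the few gaps of order $N^{-2}$.

Section 2 describes the times and the data. Section 3 reproduces the LSE without the pairing and states the information inequality. Section 4 gives the limit of the likelihood ratio, and Section 5 the minimax risk. The longer proofs are in the Appendix.

## 2 Preliminaries

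Fix $0<\alpha\le1$ and put $\mathcal I=\alpha^3/3$. We write $\phi_v$ for the $N(0,v)$ density and $[x]_M=\max(-M,\min(x,M))$. Constants $c,C$ may depend on $\alpha$, on the law of the times, on $a$, and on the local parameter $h$ introduced below. By the symmetry $Y\mapsto-Y$, we take $a>0$ in the proofs.

### 2.1 Random times

Let $\tau_0=0$, $\Delta_i=\tau_i-\tau_{i-1}$ and $\xi_i=N\Delta_i$. We consider two schemes.

1. **Jittered sampling (JS).** $\tau_i=(i+X_i)/N$, where the $X_i$ are i.i.d. with a fixed symmetric density $g$ on $[-\frac12,\frac12]$.
2. **Renewal sampling (RP).** The $\xi_i$ are i.i.d., with a fixed nondegenerate law on $(0,\infty)$ that has mean $1$ and moments of all orders.

The process $W$ is defined on $[0,\infty)$, so we do not require $\tau_n\le1$. In both schemes $\mathbb E\xi_i=1$, and gaps with pairwise non-adjacent indices are independent. For $i\ge2$ the $\xi_i$ have a common law, that of a variable $\xi$. We assume throughout that

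$$\beta=\lim_{x\downarrow0}\frac{\mathbb P(\xi\le x)}{x}\quad\text{exists and is finite.}\tag{A}$$

In particular $\mathbb P(\xi_i\le x)\le Cx$ for all $i$ and $x>0$. For bounded $g$ we have $\mathbb P(\xi\le x)\le\|g\|_\infty^2x^2$, so $\beta=0$. This covers the uniform, triangular and raised cosine jitters of [18]. Exponential gaps give $\beta=1$, and arcsine jitter gives $\beta=1/\pi$.

We write $Y_i=a\tau_i+\sqrt{\Delta_i}\,\zeta_i$, where the $\zeta_i$ are i.i.d. $N(0,1)$ and independent of $\tau=(\tau_i)$.

### 2.2 The observations

For each $N$, split $\{1,\dots,n\}$ deterministically into *batches* of consecutive integers. We observe all the times and, for each batch, the unordered sample of its responses. Let $\mathcal F_N$ be the $\sigma$-field so generated. Except in Proposition 5, we assume that

$$\text{for some }\theta>\tfrac12\text{ and all large }N,\text{ every batch has at least }N^\theta\text{ elements.}\tag{B}$$

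A single batch corresponds to complete shuffling.

Fix $0<\delta\le\frac1{20}$ with $\frac12+2\delta\le\theta$, and put $r=\lceil N^{1/2+\delta}\rceil$. An index $i$ is *interior* if $i-4r$ and $i+4r$ belong to its batch. At most $CN^{1-\delta}$ indices are not interior. Let

$$\Omega_N=\Big\{\Big|\tau_j-\tau_i-\frac{j-i}N\Big|\le N^{\delta-1}\sqrt{j-i}\ \text{ for all }0\le i<j\le n\Big\}.$$

The Marcinkiewicz–Zygmund inequality, applied separately to even and odd indices, and a union bound give $\mathbb P(\Omega_N)\to1$. On $\Omega_N$, for large $N$,

$$\xi_i\le2N^\delta,\qquad|\tau_i-i/N|\le N^{\delta-1/2},\qquad|\tau_i-\tau_j|\ge\tfrac12N^{\delta-1/2}\ \text{ if }|i-j|\ge r.\tag{2}$$

## 3 Least squares without the pairing

Following the moment-matching idea of [1], set

$$\tilde a_N=\operatorname{sgn}\Big(\sum_iY_i\Big)\left(\frac{\big(\sum_iY_i^2-\tau_n\big)_+}{\sum_i\tau_i^2}\right)^{1/2}.$$

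This is a symmetric function of the responses.

**Proposition 1.** *Let the true slope be $a_N\to a\neq0$, and put $T_N=N(\tilde a_N-a_N)$. Then $N(\tilde a_N-\hat a_N)\to0$ in probability. Both $T_N$ and $N(\hat a_N-a_N)$ converge in law, with all moments, to $N(0,1/\mathcal I)$.*

To see whether more can be extracted from the data, we bound the information left after shuffling.

**Lemma 1.** *Let $Y_i\sim N(m_i,\sigma_i^2)$ be finitely many independent variables, with densities $p_i$, and let $\mathcal Y$ be their unordered sample. Let $\ell,\rho>0$ and $\kappa\ge1$. Let $I$ be a compact interval such that $\sum_i\inf_Jp_i\ge\rho$ for every closed interval $J$ of length $2\ell$ that meets $I$. Take real numbers $c_i$, with $c_i=0$ unless $\sigma_i\ge\ell/\kappa$, and put*

$$S=\sum_ic_i\frac{Y_i-m_i}{\sigma_i^2},\qquad V=\sum_ic_ip_i.$$

*If $I^+$ is the closed $2\ell$-neighbourhood of $I$, then*

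$$\mathbb E\big[\mathbb E(S\mid\mathcal Y)^2\big]\le\frac C\rho\int_{I^+}\Big(\frac{V^2}{\ell^2}+V'^2\Big)+\frac{C_\kappa}{\ell^2}\sum_ic_i^2\Big(\frac1{\rho\ell}+\mathbb P(Y_i\notin I)^{1/2}\Big).\tag{3}$$

*Here $C$ is absolute and $C_\kappa$ depends only on $\kappa$.*

The variable $S$ is the score for moving the $i$th mean at speed $c_i$, and $V$ is the resulting flow of mass. When $\sigma_i\asymp\ell$, the lemma says that shuffling divides the information by $\rho\ell$, up to a flow term and a boundary term.

## 4 Limit distribution of the likelihood ratio

Fix $a\neq0$. Let $\mathbb P_{N,h}$ be the law of the observations when the slope is $a+h/N$. For an integer $K\ge1$, put

$$\gamma_j=N^2\Delta_j,\qquad\mathcal S=\{j\le n:\gamma_j\le K\}.$$

Let $\mathbb Q^K_{N,h}$ be the law of the observations when, given $\tau$, the $Y_i$ are independent Gaussian variables with variances $\Delta_i$ and means

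$$a\tau_i+h\tau_i/N\quad(i\in\mathcal S),\qquad\qquad a\tau_i+h\tau_i\Delta_i\quad(i\notin\mathcal S).$$

We write $\|\cdot\|$ for the $L^1$ distance between laws.

**Proposition 2.** *For every $h$, $\ \limsup_N\|\mathbb P_{N,h}-\mathbb Q^K_{N,h}\|\le CK^{-1/4}$, where $C$ does not depend on $K$.*

We now describe the limit objects. Let $T\sim N(0,1/\mathcal I)$. Independently, let $(U_j,\Gamma_j)$ be the points of a Poisson process of intensity $\beta$ on $(0,\alpha)\times(0,\infty)$. Given all these, take independent variables $\eta_j\sim N(0,\Gamma_j)$. Let $\Pi_j$ consist of $\eta_j$ and of the points of a Poisson process on $\mathbb R$ of intensity $1/|a|$, independent of everything else. Put

$$F_j(x)=\sum_{y\in\Pi_j}\phi_{\Gamma_j}(y-x).$$

When the true slope is $a_N$, the corresponding quantities for $j\in\mathcal S$ are

$$\eta_{N,j}=N(Y_j-a_N\tau_j),\qquad F_{N,j}(x)=\sum_{i=1}^n\phi_{\gamma_j}\big(N(Y_i-a_N\tau_j)-x\big).$$

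Let $p_i$ be the density of $Y_i$ given $\tau$. Define the window $w_j=\{y:|y-a_N\tau_j|\le N^{-1}\log N\}$ and the set $A_j=\{i:Y_i\in w_j\}$. Let $E_N$ be the part of $\Omega_N$ on which:

- the elements of $\mathcal S$ are interior and more than $2r$ apart;
- $j\in A_j\subset[j-r,j+r]$ for $j\in\mathcal S$, and $\sum_{j\in\mathcal S}|A_j|\le\log^2N$;
- for $j\in\mathcal S$ and $i\in A_j\setminus\{j\}$, the oscillation of $\log p_i$ on $w_j$ is at most $N^{-1/4}$.

**Proposition 3.** *Fix $K$ and let the true slope be $a_N\to a\ne0$. Then $\mathbb P(E_N)\to1$, the sequence $\max_{j\in\mathcal S}\sup_xF_{N,j}(x)/(1+x^2)$ is tight, and*

$$\big(T_N,\ (\tau_j,\gamma_j,\eta_{N,j},F_{N,j})_{j\in\mathcal S}\big)\xrightarrow{\ \mathcal L\ }\big(T,\ (U_j,\Gamma_j,\eta_j,F_j)_{\Gamma_j\le K}\big).$$

*The finite lists are ordered by their first coordinate, and functions converge locally uniformly.*

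Take $a_N=a$ and define

$$Z_{N,K}(h)=e^{\mathcal I(hT_N-h^2/2)}\prod_{j\in\mathcal S}\frac{F_{N,j}(h\tau_j)}{F_{N,j}(0)},\qquad Z_K(h)=e^{\mathcal I(hT-h^2/2)}\prod_{\Gamma_j\le K}\frac{F_j(hU_j)}{F_j(0)}.$$

The variable $Z_{N,K}(h)$ is $\mathcal F_N$-measurable.

**Proposition 4.** *Under $\mathbb P_{N,0}$, $\ d\mathbb Q^K_{N,h}/d\mathbb P_{N,0}-Z_{N,K}(h)\to0$ in probability.*

**Proof:** The likelihood ratio equals $\mathbb E[L_N\mid\mathcal F_N]$, where $L_N$ is the likelihood ratio of the paired data:

$$L_N=L_N'\prod_{j\in\mathcal S}\frac{\phi_{\gamma_j}(\eta_{N,j}-h\tau_j)}{\phi_{\gamma_j}(\eta_{N,j})},\qquad\log L'_N=h\sum_{i\notin\mathcal S}\tau_i(Y_i-a\tau_i)-\frac{h^2}2\sum_{i\notin\mathcal S}\tau_i^2\Delta_i.$$

By (2) and Proposition 1, $\log L_N'=\mathcal I(hT_N-h^2/2)+o_{\mathbb P}(1)$. By Proposition 3, $L_N$ converges in law to a variable of mean one. Since $L_N\ge0$ and $\mathbb EL_N=1$, the sequence $L_N$ is uniformly integrable.

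Let $\mathcal G_N$ be generated by $\mathcal F_N$, the sets $A_j$, and the values $Y_i$ for $i\notin\bigcup_jA_j$. Then $E_N\in\mathcal G_N$. On $E_N$ the sets $A_j$ are disjoint and each lies in one batch. Hence $\mathcal G_N$ leaves unknown exactly the assignment, for each $j$, of the responses in $w_j$ to the indices in $A_j$. These assignments are conditionally independent, and an assignment $(y_i)_{i\in A_j}$ has weight $\prod_{i\in A_j}p_i(y_i)$.

When the assignments change, the product of all factors with $i\notin\mathcal S$ changes by a factor at most $\exp(N^{-1/4}\log^2N)$. Likewise $L_N'$ changes by a factor at most $\exp(CN^{-1}\log^3N)$. So on $E_N$,

$$\mathbb E[L_N\mid\mathcal G_N]=(1+o(1))\,L_N'\prod_{j\in\mathcal S}\frac{\sum_{i\in A_j}\phi_{\gamma_j}(N(Y_i-a\tau_j)-h\tau_j)}{\sum_{i\in A_j}\phi_{\gamma_j}(N(Y_i-a\tau_j))}.$$

Extending either sum to all $i$ adds at most $n\phi_K(\frac12\log N)\to0$, and $\max_j1/F_{N,j}(0)$ is tight. Thus $\mathbb E[L_N\mid\mathcal G_N]-Z_{N,K}(h)\to0$ in probability. Truncating both terms at $M$ and conditioning on $\mathcal F_N$, we get

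$$\mathbb E\big|\mathbb E[L_N\mid\mathcal F_N]-Z_{N,K}(h)\wedge M\big|\le\mathbb E(L_N-M)_++o(1).$$

Let $M\to\infty$, using the uniform integrability of $L_N$ and the tightness of $Z_{N,K}(h)$. ∎

We shall use the Mecke formula [12, Theorem 4.1]. For a Poisson process $\Pi$ on $\mathbb R$ of intensity $\lambda$ and for $f\ge0$, it states that $\mathbb E\sum_{y\in\Pi}f(y,\Pi)=\lambda\int\mathbb Ef(y,\Pi\cup\{y\})\,dy$. It follows that a Poisson process of intensity $1/|a|$ with one added $N(x,\gamma)$ point has density

$$\Pi\longmapsto|a|\sum_{y\in\Pi}\phi_\gamma(y-x)\tag{4}$$

with respect to the Poisson law. This is the model of a measurement in clutter used in target tracking, see [14].

**Theorem 1.** *Assume (A), (B) and $a\neq0$. For each $h$, $Z_K(h)$ converges almost surely and in $L^1$ to a limit $Z(h)$. Under $\mathbb P_{N,0}$, in the sense of finite-dimensional distributions,*

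$$\frac{d\mathbb P_{N,h}}{d\mathbb P_{N,0}}\xrightarrow{\ \mathcal L\ }Z(h)=e^{\mathcal I(hT-h^2/2)}\prod_j\frac{F_j(hU_j)}{F_j(0)}.$$

*This is the likelihood ratio of the experiment in which one observes $T+h$ and all the triples $(U_j,\Gamma_j,\Pi_j+hU_j)$. If $\beta=0$, the product is empty, and the model is locally asymptotically normal with information $\alpha^3/3$.*

**Proof:** By (4) and the translation invariance of the Poisson law, $Z_K(h)$ is the likelihood ratio of the limit experiment restricted to $\Gamma_j\le K$. It is therefore a nonnegative martingale in $K$.

By Propositions 3 and 4, the ratios $d\mathbb Q^K_{N,h}/d\mathbb P_{N,0}$ converge in law to $Z_K(h)$, jointly for finitely many $h$ and $K$. For $K'>K$, Fatou's lemma and Proposition 2 give

$$\mathbb E|Z_K(h)-Z_{K'}(h)|\le\liminf_N\|\mathbb Q^K_{N,h}-\mathbb Q^{K'}_{N,h}\|\le2CK^{-1/4}.$$

So the martingale converges in $L^1$, and its limit is the likelihood ratio of the whole limit experiment. Letting $N\to\infty$ and then $K\to\infty$, Proposition 2 gives the stated convergence. ∎

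## 5 The minimax risk

Let $\mathcal H$ be generated by the triples $(U_j,\Gamma_j,\Pi_j-TU_j)$, and $\mathcal H_K$ by those with $\Gamma_j\le K$. Define

$$R(a)=\mathbb E\big(T-\mathbb E[T\mid\mathcal H]\big)^2.$$

This is the risk of Pitman's estimator [17] in the limit experiment. To imitate it, let $\mu_{N,K}$ be the mean of the probability density proportional to

$$t\longmapsto e^{-\mathcal It^2/2}\prod_{j\in\mathcal S}\ \sum_{i=1}^n\exp\left(-\frac{\big(Y_i-(\tilde a_N-t/N)\tau_j\big)^2}{2\Delta_j}\right),\tag{5}$$

and set $a^*_{N,K}=\tilde a_N-[\mu_{N,K}]_K/N$. This estimator uses only the times and the completely shuffled responses.

**Theorem 2.** *Assume (A) and (B).*

*(i) For every $a\ne0$ and every sequence of $\mathcal F_N$-measurable estimators $\bar a_N$,*

$$\lim_{M\to\infty}\liminf_{N\to\infty}\ \sup_{|b-a|\le M/N}N^2\,\mathbb E_b(\bar a_N-b)^2\ge R(a).$$

*(ii) There is a sequence $K_N\to\infty$, depending only on $\alpha$ and the law of the times, such that*

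$$\limsup_{N\to\infty}N^2\,\mathbb E_{a_N}(a^*_{N,K_N}-a_N)^2\le R(a)\qquad\text{whenever }a_N\to a\neq0.$$

**Proof:** (i) We use Le Cam's asymptotic minimax theorem ([13, Chapter 7], [19]). Suppose that the likelihood ratios converge in finite-dimensional law to those of an experiment $(P_h)$ with $P_h\ll P_0$. Then for any statistics $S_N$,

$$\sup_{F\text{ finite}}\liminf_N\max_{h\in F}\mathbb E_{N,h}(S_N-h)^2\ge\inf_S\sup_hE_h(S-h)^2.$$

By Theorem 1, it remains to bound the right side from below.

Give $h$ the prior $N(0,s^2)$ and put $X=T+h$. Since $(\Pi_j+hU_j)-XU_j=\Pi_j-TU_j$, the data generate $\sigma(X)\vee\mathcal H$. Since $h=X-T$, the Bayes risk is $\mathbb E(T-\mathbb E[T\mid X,\mathcal H])^2$.

Replacing $X$ by the independent variable $h$ changes its joint law with $T$ and the generators of $\mathcal H$ by at most $\mathbb E|T|/s$ in total variation. So, as $s\to\infty$, the least mean square error in predicting $[T]_M$ from $(X,\mathcal H)$ tends to the one from $\mathcal H$ alone. Replacing $[T]_M$ by $T$ changes the square root of either error by at most $\|T-[T]_M\|_2$. Hence the Bayes risk tends to $R(a)$.

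(ii) The function (5) is proportional to $e^{-\mathcal It^2/2}\prod_jF_{N,j}((T_N-t)\tau_j)$. By (4), the conditional density of $T$ given $\mathcal H_K$ is proportional to $e^{-\mathcal It^2/2}\prod_{\Gamma_j\le K}F_j((T-t)U_j)$. The growth bound in Proposition 3 controls the tails of the integrals in $t$. Therefore $(T_N,\mu_{N,K})\to(T,\mathbb E[T\mid\mathcal H_K])$ in law. With the moment bounds of Proposition 1, we obtain

$$N^2\mathbb E_{a_N}(a^*_{N,K}-a_N)^2\longrightarrow R_K(a):=\mathbb E\big(T-[\mathbb E(T\mid\mathcal H_K)]_K\big)^2.$$

This holds along every sequence $a_N\to a\ne0$. So $R_K$ is continuous and the convergence is locally uniform on $\mathbb R\setminus\{0\}$.

The number $R_K(a)$ is the least error among $\mathcal H_K$-measurable predictors of $T$ bounded by $K$. It therefore decreases to $R(a)$. Choose $K_N\to\infty$ so slowly that, for large $N$, the normalized risk of $a^*_{N,K_N}$ is within $1/K_N$ of $R_{K_N}$ on $\{1/K_N\le|a|\le K_N\}$. For every fixed $K$, the upper limit in (ii) is then at most $\lim_NR_K(a_N)=R_K(a)$. ∎

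The next result compares $R(a)$ with the variance of the LSE.

**Theorem 3.** *Let $a\neq0$. If $\beta=0$, then $R(a)=3/\alpha^3$. If $0<\beta<\infty$, then*

$$0<R(a)<\frac3{\alpha^3},\qquad\lim_{a\to0}R(a)=\frac3{\alpha^3},\qquad R(a)\sim\frac{3}{2\beta\alpha^3\log|a|}\quad\text{as }|a|\to\infty.$$

Finally, when $\beta=0$ the exponent $\frac12$ in (B) cannot be lowered.

**Proposition 5.** *Assume (A), and suppose that the largest batch has $o(\sqrt N)$ elements. There are $v<3/\alpha^3$ and $\mathcal F_N$-measurable estimators $\check a_N$ such that $\limsup_NN^2\mathbb E_{a_N}(\check a_N-a_N)^2\le v$ whenever $a_N\to a\ne0$.*

### 5.1 Conclusions

For a nonzero slope we have shown the following.

- For bounded jitter densities, the variance found in [18] is the exact efficiency bound of the shuffled model. The explicit estimator $\tilde a_N$ attains it.
- For exponential gaps, the shuffled data allow a strictly smaller constant, but no faster rate.
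- Knowing the batch of each response gives no asymptotic gain under (B). For bounded jitter densities, it gives a strict gain when the batches have size $o(\sqrt N)$.

We have not treated $a=0$, $\beta=\infty$, or batch sizes between these two ranges. The sequence $K_N$ comes from a diagonal argument and is not explicit.

## 6 Appendix

### 6.1 Local averages

Let $a_N\to a>0$. For a batch $B=\{k_1,\dots,k_2\}$ and $s\in\{2,3\}$, put $I_B(s)=[a_N\tau_{k_1+sr},\,a_N\tau_{k_2-sr}]$.

**Lemma 2.** *Let $q\in\{0,1\}$. Let $f(x,v)$ be Borel and continuously differentiable in $x$, with $|f|+|\partial_xf|\le Ce^{-|x|}$. Then*

$$\frac1{\sqrt N}\sum_{i\in B}\tau_i^q\,f\big(\sqrt N(y-m_i),\xi_i\big)=\frac{y^q}{a^{q+1}}\int\mathbb Ef(x,\xi)\,dx+o_{\mathbb P}(1),$$

*uniformly over all batches $B$, all $y\in I_B(2)$, and all $(m_i)$ with $|m_i-a_N\tau_i|\le N^{-3/4}$.*

**Proof:** Work on $\Omega_N$. Choose $k\in[k_1+2r,k_2-2r]$ with $|y-a_N\tau_k|\le CN^{\delta-1}$. By (2), the terms with $|i-k|>r$ contribute $O(Ne^{-cN^\delta})$. For the other terms,

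$$\sqrt N(y-m_i)=\frac{a_N(k-i)}{\sqrt N}+O(N^{-1/4+3\delta/2}),\qquad\tau_i=\frac y{a_N}+O(N^{\delta-1/2}).$$

The left side therefore equals $(y/a_N)^q\Sigma_k+O(N^{-1/4+5\delta/2})$, where

$$\Sigma_k=N^{-1/2}\sum_{|i-k|\le r}f\big(a_N(k-i)/\sqrt N,\xi_i\big).$$

The mean of $\Sigma_k$ is a Riemann sum that does not depend on $k$ and tends to $a^{-1}\int\mathbb Ef(x,\xi)dx$. Hoeffding's inequality for even and odd $i$ gives $\mathbb P(|\Sigma_k-\mathbb E\Sigma_k|>\epsilon)\le4e^{-c\epsilon^2N/r}$. A union bound over $k$ ends the proof. ∎

### 6.2 Proofs

**Proof of Proposition 1:** Put

$$D_N=\frac1N\sum_i\tau_i^2,\qquad G_N=\sum_i\tau_i\sqrt{\Delta_i}\,\zeta_i,\qquad\Theta_N=\sum_i\Delta_i(\zeta_i^2-1).$$

By (2), both $D_N$ and $\sum\tau_i^2\Delta_i$ tend to $\mathcal I$ in probability. Conditioning on $\tau$ as in [18], we get $N(\hat a_N-a_N)=G_N/D_N\to N(0,1/\mathcal I)$ in law. Also $\|G_N\|_p=O(1)$ and $\|\Theta_N\|_p=O(N^{-1/2})$ for every $p$.

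Let $m=[n/2]$. We claim that $\limsup_N\mathbb E\tau_m^{-p}<\infty$. This is clear for JS. For RP, let $\bar\xi_k$ be the average of $k$ gaps. Jensen's inequality gives $\mathbb E\bar\xi_m^{\,-p}\le\mathbb E\bar\xi_k^{\,-p}$ for $m\ge k$. The latter is finite for $k>p$, because $\mathbb P(\bar\xi_k\le x)\le(Ckx)^k$. Hence every moment of $1/D_N$ and of $N/\sum\tau_i$ is bounded for large $N$.

Since $\sum Y_i=a_N\sum\tau_i+W_{\tau_n}$, the sign in $\tilde a_N$ is wrong with probability $O(N^{-p})$ for every $p$. Moreover

$$\frac{\sum Y_i^2-\tau_n}{\sum\tau_i^2}=a_N^2+\frac{2a_NG_N+\Theta_N}{ND_N}.$$

This gives $T_N=G_N/D_N+o_{\mathbb P}(1)$ and $N\big||\tilde a_N|-a_N\big|\le|2a_NG_N+\Theta_N|/(a_ND_N)$. The moment bounds, and hence the convergence of moments, follow. ∎

**Proof of Lemma 1:** We extract common components from the $p_i$, as in Nummelin's splitting [15] and in the analysis of shuffling in [4]. Here this is done separately on each short interval.

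Let $J$ range over the intervals $[(k-1)\ell,(k+1)\ell]$, $k\in\mathbb Z$, that meet $I$. Put $\chi_J(y)=(1-|y/\ell-k|)_+$ and $\chi=\sum_J\chi_J$, so that $\chi=1$ on $I$. The function $u_{iJ}=-c_i(\chi_Jp_i)'$ is supported in $J$ and has integral zero. We have $S=S'+S''$, where

$$S'=\sum_{i,J}\frac{u_{iJ}}{p_i}(Y_i),\qquad S''=-\sum_ic_i\frac{((1-\chi)p_i)'}{p_i}(Y_i).$$

The terms of $S''$ are independent and centred. The $i$th is at most $|c_i|\ell^{-1}(2+\kappa|Y_i-m_i|/\sigma_i)\mathbf 1_{Y_i\notin I}$ in absolute value. By Cauchy–Schwarz, $\mathbb ES''^2$ is bounded by the boundary term of (3).

Let $q_{iJ}=\frac12\inf_Jp_i$, so that $\sum_Jq_{iJ}\mathbf 1_J\le p_i$ almost everywhere. Given $(Y_i)$, independently give each $i$ the label $J$ with probability $q_{iJ}\mathbf 1_J(Y_i)/p_i(Y_i)$, and no label with the remaining probability. Let $e_{iJ}$ be the indicator that $i$ has label $J$. Its mean is $\pi_{iJ}=2\ell q_{iJ}$. Given all labels, the $Y_i$ are independent, and those labelled $J$ are uniform on $J$.

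Put $\psi_{iJ}=u_{iJ}/q_{iJ}$ and $S^*=\sum_{i,J}e_{iJ}\psi_{iJ}(Y_i)$. Then $\mathbb E[S^*\mid(Y_i)]=S'$. Let $\mathcal G\supset\sigma(\mathcal Y)$ be generated by the labels, the unlabelled values, and the unordered sample carrying each label. With $M_J=\sum_ie_{iJ}$ and $0/0=0$, exchangeability gives

$$\mathbb E[S^*\mid\mathcal G]=\sum_{i,J}e_{iJ}\bar\psi_J(Y_i),\qquad\bar\psi_J=\frac1{M_J}\sum_ie_{iJ}\psi_{iJ}.$$

Given the labels, these terms are independent and centred. Writing $\|\cdot\|_J$ for the $L^2$ norm under the uniform law on $J$, we obtain

$$\mathbb E\big[\mathbb E(S'\mid\mathcal Y)^2\big]\le\sum_J\mathbb E\,\frac{\|\sum_ie_{iJ}\psi_{iJ}\|_J^2}{M_J}.\tag{6}$$

Fix $J$ and let $\lambda=\mathbb EM_J\ge\rho\ell$. On $\{M_J\ge\lambda/2\}$, bound $1/M_J$ by $2/\lambda$. On the complement, bound the ratio in (6) by $\sum_ie_{iJ}\|\psi_{iJ}\|_J^2$, and use

$$\mathbb P(M_J<\lambda/2\mid e_{iJ}=1)\le\mathbb P(M_J<\lambda/2)\le4/\lambda.$$

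The term $J$ of (6) is then at most

$$\frac2\lambda\Big\|\sum_i\pi_{iJ}\psi_{iJ}\Big\|_J^2+\frac6\lambda\sum_i\pi_{iJ}\|\psi_{iJ}\|_J^2\le\frac4\rho\int\big((\chi_JV)'\big)^2+\frac6{\rho\ell}\sum_i\int\frac{u_{iJ}^2}{q_{iJ}}.$$

Summing the first part over $J$ gives the integral in (3). For the second part, let $c_i\ne0$, $y\in J$ and $z=(y-m_i)/\sigma_i$. Then

$$|u_{iJ}(y)|\le|c_i|\ell^{-1}(1+\kappa|z|)p_i(y),\qquad p_i(y)/q_{iJ}\le2e^{2\kappa|z|+2\kappa^2}.$$

Hence $\sum_J\int u_{iJ}^2/q_{iJ}\le C_\kappa c_i^2/\ell^2$, which proves (3). ∎

**Proof of Proposition 2:** Put $c_i=h\tau_i(1-\xi_i)/N$ for $i\notin\mathcal S$, and $c_i=0$ for $i\in\mathcal S$. The means

$$m_i=a\tau_i+h\tau_i/N-(1-t)c_i,\qquad0\le t\le1,$$

interpolate between $\mathbb Q^K_{N,h}$ and $\mathbb P_{N,h}$. On $\Omega_N$ we have $|m_i-a\tau_i|\le C(1+\xi_i)/N\le N^{-3/4}$ for large $N$.

Let $\mathbb E_t$ be the expectation for these means, given $\tau$. For $A\subset(0,\infty)$, let $S_A=\sum_{\xi_i\in A}c_i(Y_i-m_i)/\Delta_i$, and set

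$$\iota(A)=\int_0^1\mathbb E_t\big[\mathbb E_t(S_A\mid\mathcal F_N)^2\big]dt.$$

For a bounded function $\Phi$ of the observations, $\frac d{dt}\mathbb E_t\Phi=\mathbb E_t[\Phi S_{(0,\infty)}]$. So, for any finite partition of $(K/N,\infty)$ into sets $A$,

$$\|\mathbb P_{N,h}-\mathbb Q^K_{N,h}\|\le\mathbb E\Big[2\wedge\sum_A\iota(A)^{1/2}\Big].\tag{7}$$

Given $\tau$, the batches are independent and their scores are centred. Thus $\iota(A)$ is a sum over batches. We apply Lemma 1 in each batch $B$, with $I=I_B(3)$ and $\ell\le N^{-1/2}$. Three facts hold uniformly in $B$ and $t$, on an event $\Omega'_N\subset\Omega_N$ of probability tending to one.

- By (2), $I^+\subset I_B(2)$.
- By (2), $\mathbb P_t(Y_i\notin I)^{1/2}\le b_i$, where $b_i=1/N$ for interior $i$ and $b_i=1$ otherwise. Note that $\sum_ib_i\le CN^{1-\delta}$.
- We may take $\rho=cN$. Indeed, fix $v_0>0$ with $\mathbb P(v_0\le\xi\le1/v_0)>0$. For $y\in J\cap I$ we have $\inf_Jp_i\ge\sqrt Nf(\sqrt N(y-m_i),\xi_i)$, where $f(x,v)=ce^{-x^2/v_0}\mathbf 1_{[v_0,1/v_0]}(v)$. Now apply Lemma 2.

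We work on $\Omega_N'$ and fix $\epsilon\in(0,1)$. Constants without a subscript do not depend on $\epsilon$ or $K$.

*Large gaps:* $A=(1/\epsilon,\infty)$. Here

$$\iota(A)\le\sum_{\xi_i\in A}c_i^2/\Delta_i\le\frac CN\sum_i\xi_i\mathbf 1_{\xi_i>1/\epsilon},$$

and the right side has mean at most $C\epsilon$.

*Moderate gaps:* $A=(\epsilon,1/\epsilon]$. Take $\ell=N^{-1/2}$ and $\kappa=\epsilon^{-1/2}$. Apply Lemma 2 to $f(x,v)=(1-v)\phi_v(x)\mathbf 1_A(v)$ and to $\partial_xf$. Uniformly on the intervals $I^+$,

$$V(y)=\frac{hy}{a^2}\,\mathbb E[(1-\xi)\mathbf 1_A(\xi)]+o_{\mathbb P}(1),\qquad\ell V'(y)=o_{\mathbb P}(1).$$

Because $\mathbb E\xi=1$, the expectation is $O(\epsilon)$. This cancellation is the reason for the choice of $\mathbb Q^K_{N,h}$. The intervals $I^+$ have bounded total length, so (3) gives

$$\iota(A)\le C\epsilon^2+o_{\mathbb P}(1)+C_\epsilon(N^{-1/2}+N^{-\delta}).$$

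*Small gaps:* $A_k=(x,2x]\cap(0,\epsilon]$, where $x=2^kK/N<\epsilon$ and $k\ge0$. Take $\ell=\sqrt{x/N}\ge1/N$ and $\kappa=1$. If $\xi_i\in A_k$, then $|c_i|\le C/N$ and $|m_i-a\tau_i|\le C\ell$, so

$$p_i(y)+\ell|p_i'(y)|\le C\ell^{-1}e^{-2|y-a\tau_i|/(a\ell)}.$$

Summed over the batches, the first term of (3) is therefore at most

$$\frac C{N^3\ell^3}\sum_{i,j}\mathbf 1_{\xi_i\le2x,\ \xi_j\le2x}\,e^{-|\tau_i-\tau_j|/\ell}.\tag{8}$$

The pairs with $|i-j|\le1$ contribute at most $CNx$ to the mean of the sum. For $j\ge i+2$, the variables $\xi_i$, $\xi_j$ and $\xi_{i+2},\xi_{i+4},\dots$ (with indices up to $j-2$) are independent. Also $\mathbb Ee^{-s\xi}\le(\mathbb Ee^{-\xi})^s$ for $s=1/(N\ell)\le1$. So this pair contributes at most $Cx^2e^{-c(j-i)/(N\ell)}$. The mean of (8) is thus at most

$$\frac C{N^3\ell^3}\big(Nx+N^2\ell x^2\big)=C\Big(\frac1{N\ell}+x\Big).$$

The second term of (3), summed over the batches, is at most

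$$\frac C{Nx}\sum_i\mathbf 1_{\xi_i\le2x}\Big(\frac1{N\ell}+b_i\Big),$$

whose mean is at most $C(1/(N\ell)+N^{-\delta})$. Since $N\ell=\sqrt{2^kK}$, we get

$$\sum_k\mathbb E\big[\iota(A_k)^{1/2}\mathbf 1_{\Omega_N'}\big]\le C\big(K^{-1/4}+\epsilon^{1/2}+N^{-\delta/2}\log N\big).$$

Insert the three bounds in (7). Let $N\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Proposition 3:** Constants may now depend on $K$. Assume $N>2K$.

*Step 1: the smallest gaps.* Any $k$ distinct indices all lie in $\mathcal S$ with probability $O(N^{-k})$. This follows from independence, except for adjacent indices in JS. In that case the probability is zero, since $\xi_j+\xi_{j+1}\ge1$.

Only $O(N^{k-1})$ of the $k$-tuples contain the index $1$ or two adjacent indices, and $N\mathbb P(N\xi\le x)\to\beta x$. So the joint factorial moments of the numbers of points $(j/N,\gamma_j)$ in disjoint rectangles converge to the Poisson ones. By (2), $(\tau_j,\gamma_j)_{j\in\mathcal S}$ converges in law to $(U_j,\Gamma_j)_{\Gamma_j\le K}$. The first condition in $E_N$ fails with probability $O(N^{-\delta}+r/N)$.

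*Step 2: a first moment bound.* For every Borel set $A$ and every interval $D$ of length one, we claim that

$$\mathbb E\,\#\{(i,j):j\in\mathcal S,\ i\neq j,\ \xi_i\in A,\ N(Y_i-a_N\tau_j)\in D\}\le C\big(\mathbb P(\xi\in A)+N^{-1/2}\big).\tag{9}$$

Fix $i$ and condition on $(\xi_i,\zeta_i)$. The last requirement in (9) puts $N(\tau_j-\tau_i)$ in a known interval of length $1/a_N$.

**Jittered sampling case:** Since $|N(\tau_j-\tau_i)-(j-i)|\le1$, only a bounded number of indices $j$ are possible. Each one with $|j-i|\ge2$ lies in $\mathcal S$ with conditional probability at most $C/N$. Summing over $i$, these pairs contribute at most $C(\mathbb P(\xi\in A)+1/N)$. If $|j-i|=1$ and $j\in\mathcal S$, then $\xi_i\ge\frac12$, so the last requirement has probability at most $CN^{-1/2}$ given $\tau$. As $\mathbb E|\mathcal S|\le C$, this proves (9).

**Renewal sampling case:** Let $\Sigma_{ij}$ be the sum of the $\xi_l$ with $l$ strictly between $i$ and $j$. It is independent of $(\xi_j,\xi_i,\zeta_i)$. If $j\in\mathcal S$, then $\xi_j\le1$, so $\Sigma_{ij}$ must lie in a known interval of bounded length, one for $j>i$ and one for $j<i$. On each side of $i$ the $\Sigma_{ij}$ form a renewal sequence, whose mean number of points in such an interval is uniformly bounded. The sum over $j$ is thus at most $C/N$, and summing over $i$ proves (9).

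*Step 3: the event $E_N$.* With probability tending to one, $\max_i|\zeta_i|\le\log N$. Then (2) gives $A_j\subset[j-r,j+r]$. Since $\eta_{N,j}=\sqrt{\gamma_j}\zeta_j$, we also have $j\in A_j$ for all $j\in\mathcal S$, with probability tending to one.

By (9), $\mathbb E\sum_j|A_j|\le C\log N$. Also by (9), the mean number of pairs with $i\in A_j\setminus\{j\}$ and $\xi_i<N^{-1/4}$ is $O(N^{-1/4}\log N)$. For the other $i\in A_j\setminus\{j\}$, we have $\sqrt{\Delta_i}\ge N^{-5/8}$ and $|y-a_N\tau_i|\le2\sqrt{\Delta_i}\log N$ on $w_j$. The oscillation of $\log p_i$ on $w_j$ is then at most $4N^{-3/8}\log^2N$. Hence $\mathbb P(E_N)\to1$.

*Step 4: the local point processes.* Condition on times in $\Omega_N$ that satisfy the first condition in $E_N$. The following objects are then independent:

- the variables $\zeta_j$, for $j\in\mathcal S$;
- the point processes $\{N(Y_i-a_N\tau_j):0<|i-j|\le r\}$, for $j\in\mathcal S$;
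- the part of $G_N$ that comes from all remaining indices.

The last one is centred Gaussian, its variance tends to $\mathcal I$ in probability, and it equals $\mathcal IT_N+o_{\mathbb P}(1)$.

In the $j$th point process, first keep only the indices with $\epsilon<\xi_i\le1/\epsilon$. These points are independent, and each has density at most $(\epsilon N)^{-1/2}$. Apply Lemma 2 with $f(x,v)=\phi_v(x)\mathbf 1_{(\epsilon,1/\epsilon]}(v)$, noting that indices with $|i-j|>r$ contribute $o(1)$. The sum of the densities tends to $\mathbb P(\epsilon<\xi\le1/\epsilon)/a$, locally uniformly and in probability. By the law of rare events, the points converge in law to a Poisson process of that intensity.

By (9), the mean number of discarded points in a fixed bounded interval is $O(\epsilon)+o(1)$. By Step 3, with probability tending to one no index with $|i-j|>r$ gives a point there. Letting $\epsilon\to0$, we obtain the joint convergence of $T_N$, of the $(\tau_j,\gamma_j,\eta_{N,j})$, and of the processes $\{N(Y_i-a_N\tau_j)\}_{i\le n}$, whose limits are the $\Pi_j$.

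*Step 5: the functions $F_{N,j}$.* The contribution of the points in $[-M,M]$ converges by Step 4. For $|x|\le M/2$, $|y|>M\ge2\sqrt K$ and $\gamma\le K$, we have $\phi_\gamma(y-x)\le\phi_K(y/2)$. So by (9) the other points are negligible as $M\to\infty$, uniformly in $N$. This gives the locally uniform convergence.

Finally, $\sqrt\gamma\phi_\gamma\le\sqrt K\phi_K$ and (9) give

$$\mathbb E\sum_{j\in\mathcal S}\sqrt{\gamma_j}\sup_{[k,k+1]}F_{N,j}\le C\qquad\text{for all }k\in\mathbb Z.$$

Sum against $(1+k^2)^{-1}$ and use the tightness of $\max_j1/\gamma_j$ to obtain the growth bound. ∎

**Proof of Theorem 3:** If $\beta=0$, then $\mathcal H$ is trivial and $R(a)=1/\mathcal I$. Let $\beta>0$ and put $D_j=\eta_j-TU_j$. Given $T$, the process $\Pi_j-TU_j$ consists of $D_j$ and an independent Poisson process of intensity $1/a$.

*Strict improvement.* Let $\psi(y)=ye^{-y^2}$ and

$$\Psi=\sum_{\Gamma_j\le1}\ \sum_{y\in\Pi_j-TU_j}\psi(y),$$

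which is $\mathcal H$-measurable and square integrable. Since $\int\psi=0$, we have $\mathbb E[T\Psi]=\mathbb E\sum_{\Gamma_j\le1}T\psi(D_j)$. This is negative, because $\mathbb E[T\mid U_j,\Gamma_j,D_j]$ is a negative multiple of $D_j$. So $\mathbb E[T\mid\mathcal H]\neq0$ and $R(a)<1/\mathcal I$.

*Lower bound.* Let $\Pi$ be Poisson of intensity $1/a$, and put $f(x)=a\sum_{y\in\Pi}\phi_\gamma(y-x)$. The Fisher information about $x$ in (4) is $\mathcal J(\gamma)=\mathbb E[f'(0)^2/f(0)]$. By Cauchy–Schwarz,

$$f'(0)^2/f(0)\le a\gamma^{-2}\sum_{y\in\Pi}y^2\phi_\gamma(y),\tag{10}$$

so $\mathcal J(\gamma)\le1/\gamma$. Moreover

$$\mathbb Ef(0)=1,\qquad\operatorname{Var}f(0)=\frac a{2\sqrt{\pi\gamma}},\qquad\mathbb Ef'(0)^2=\frac a{4\sqrt\pi\gamma^{3/2}}.$$

On $\{f(0)<\frac12\}$ use (10) and the Mecke formula, noting that an added point only increases $f(0)$. With Chebyshev's inequality, this gives

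$$\mathcal J(\gamma)\le2\,\mathbb Ef'(0)^2+\gamma^{-1}\mathbb P\big(f(0)<\tfrac12\big)\le2a\gamma^{-3/2}.$$

The van Trees inequality (see [8]) bounds the mean square error in a smooth model from below by the reciprocal of the sum of the prior information and the mean Fisher information. Its boundary terms vanish here, because the prior is Gaussian and the $F_j$ grow at most quadratically. Apply it to $\mathcal H_K$, conditionally on the $(U_j,\Gamma_j)$, and let $K\to\infty$:

$$R(a)\ge\mathbb E\Big[\Big(\mathcal I+\sum_jU_j^2\min\big(\Gamma_j^{-1},\,2a\Gamma_j^{-3/2}\big)\Big)^{-1}\Big].\tag{11}$$

Since $\sum_j\Gamma_j^{-3/2}<\infty$ almost surely, we get $R(a)>0$, and $R(a)\to1/\mathcal I$ as $a\to0$.

Now let $a\to\infty$, and write $\sum'$ for sums over $1\le\Gamma_j\le a^2$. The variable $\Lambda=\sum'U_j^2/\Gamma_j$ has mean $L=2\beta\mathcal I\log a$ and variance at most $\beta$. In the series in (11), the terms with $\Gamma_j<1$ are bounded by a finite variable that does not depend on $a$. The terms with $\Gamma_j>a^2$ have total mean at most $4\beta\mathcal I$. By Fatou's lemma, $\liminf LR(a)\ge1$.

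*Upper bound.* Let $y_j$ be the point of $\Pi_j-TU_j$ nearest to the origin, and put $e_j=y_j-D_j$. Given $(T,U_j,\Gamma_j,\eta_j)$, we have $y_j=D_j$ with probability $e^{-2|D_j|/a}$. Otherwise $y_j$ is symmetric and $|y_j|\le|D_j|$. So $e_j$ has conditional second moment at most $8|D_j|^3/a$, and conditional mean $b(D_j)$, where $b(d)=d(e^{-2|d|/a}-1)$.

The function $b$ is odd and $|b'(d)|\le4|d|/a$. Averaging over the symmetric variable $\eta_j$, we get for $\Gamma_j\ge1$

$$\big|\mathbb E[e_j\mid T,U_j,\Gamma_j]\big|\le C(1+T^2)\frac{\Gamma_j^{1/2}}a,\qquad\mathbb E[e_j^2\mid T,U_j,\Gamma_j]\le C(1+|T|^3)\frac{\Gamma_j^{3/2}}a,$$

with $C$ absolute. Given $T$, the triples $(U_j,\Gamma_j,e_j)$ form a marked Poisson process. Since $a^{-1}\int_1^{a^2}\gamma^{-1/2}d\gamma\le2$, Campbell's formulas for the mean and variance show that $\sum'U_je_j/\Gamma_j$ is bounded in $L^2$, uniformly in $a$.

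The predictor $\hat T=-L^{-1}\sum'U_jy_j/\Gamma_j$ is $\mathcal H$-measurable, and

$$L(T-\hat T)={\sum}'\frac{U_j\eta_j}{\Gamma_j}+T(L-\Lambda)+{\sum}'\frac{U_je_j}{\Gamma_j}.$$

The first term has second moment $L$, and the other two are bounded in $L^2$. Hence $R(a)\le(\sqrt L+O(1))^2/L^2$, and $LR(a)\to1$. ∎

**Proof of Proposition 5:** Take $\delta=\frac1{20}$ in $\Omega_N$. Proposition 1 does not involve the batches, so it remains valid. Let $t_i$ be the last time in the batch of $i$, and put $d_i=\sqrt N(\tau_i-t_i)$. On $\Omega_N$, $\max_i|d_i|\to0$. For $\omega>0$, put $\varphi(\omega)=\mathbb Ee^{-\omega^2\xi/2}$ and

$$\Psi_N(b)=\frac1{\mathcal I\omega\varphi(\omega)\sqrt N}\sum_it_i\Big[\sin\big(\omega\sqrt N(Y_i-bt_i)\big)-e^{-\omega^2\xi_i/2}\sin(\omega bd_i)\Big].$$

This is $\mathcal F_N$-measurable, because $t_i$ is constant on each batch.

We have $\sqrt N(Y_i-a_Nt_i)=\sqrt{\xi_i}\zeta_i+a_Nd_i$. So at $b=a_N$ the brackets are bounded, independent and centred, given $\tau$. Hence $\|\Psi_N(a_N)\|_4$ is bounded by a constant that does not depend on the slope. By the law of large numbers,

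$$\mathbb E\Psi_N(a_N)^2\to v_\omega:=\frac{1-\varphi(2\omega)}{2\mathcal I\omega^2\varphi(\omega)^2}=\frac1{\mathcal I}\big(1-\omega^2\operatorname{Var}\xi+O(\omega^4)\big).$$

Since $\operatorname{Var}\xi>0$, we can fix $\omega$ with $v_\omega<1/\mathcal I$.

The law of large numbers also gives $N^{-1}\Psi_N'(b)\to-1$ in probability, uniformly on $|b-a_N|\le N^{-3/4}$. Thus $\Psi_N(\tilde a_N)=\Psi_N(a_N)-T_N+o_{\mathbb P}(1)$. Set $\check a_N=\tilde a_N+[\Psi_N(\tilde a_N)]_M/N$. Then

$$\limsup_N\|N(\check a_N-a_N)\|_2\le\sqrt{v_\omega}+\limsup_N\big\|(|\Psi_N(a_N)-T_N|-M)_+\big\|_2.$$

By the fourth moment bounds, the last term is at most $C/M$, with $C$ independent of $a$. A large $M$ gives the result. ∎
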